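# Subspace based recovery of low rank & joint sparse matrices from the fewest possible measurements

Claude

*Autonomous unpublished manuscript*

*Abstract:* **An $n\times N$ matrix of rank $r$ with $k$ nonzero rows has $d=r(k+N-r)$ degrees of freedom. Biswas, Poddar, Dasgupta, Mudumbai and Jacob identify it from $d+kr$ measurements of individual columns, provided that any $r$ columns are independent. We show that $d+1$ such measurements suffice under the same hypothesis, with probability one for each matrix, and we recover the matrix from them in polynomial time. No linear scheme achieves this with $d$ measurements, even if it may mix columns and use unlimited computation. We also remove the hypothesis on the columns. For every matrix and every division of the measurements among the frames, we give a necessary and sufficient condition for unique recovery, and our algorithm succeeds whenever it holds.**

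## I. Introduction

In dynamic imaging, the frames of a time series form the columns of a matrix $X$. Correlation between frames makes its rank $r$ small, and a shared support in a transform domain leaves only $k$ nonzero rows. Each measurement sees a single frame. We ask how close such an acquisition can come to the number of degrees of freedom,
$$d=r(k+N-r).$$

Golbabaee and Vandergheynst [3] and Bahmani and Romberg [4] give guarantees for dense measurements, which mix the columns. A dimension count shows that $d+1$ generic dense measurements identify a fixed matrix (see [5]), but it supplies no efficient decoder. The multiple measurement vector (MMV) scheme applies one matrix to all frames and needs $2k-r+1$ rows in the worst case [6], [7]. Low rank column-wise sensing [8] varies the matrix with the frame but does not use sparsity, so its cost grows with $n$.

The closest work is that of Biswas et al. [1], [2]. They learn the row subspace from measurements common to all frames, and then solve for the coefficients. Their count is $(2k-r+N)r=d+kr$, assuming $\operatorname{spark}(X)=r+1$, that is, any $r$ columns are independent. A convex version appears in [9].

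The variant [10] recovers $r$ columns first and the others afterwards. With the MMV bound in its first stage it costs $d+r(k-r+1)$. Known tools improve that stage at a price. Interleaved Reed–Solomon decoding [11] would give about $d+k$, but only for generic signals. Exhaustive search with $k+1$ measurements per column [12] would give $d+r$, but in exponential time.

We keep the acquisition structure of [1] and prove the following.

- Theorem 1 replaces the spark hypothesis by a necessary and sufficient condition.
- Theorem 2 gives a polynomial time decoder whenever that condition holds.
- Theorem 3 lowers the count from $d+kr$ to $d+1$ and shows that this is optimal.
- Theorem 4 shows that polynomially many bits per measurement are enough.

The decoder uses a locator polynomial, as in Prony's method and simultaneous rational reconstruction [11], [13]. At the optimal count, the data give only one linear equation for its $k$ unknown coefficients. We show that random nodes make the locator the only rational solution, whatever the amplitudes in $X$. We then find it by lattice reduction [14], in the form due to Frank and Tardos [15]. Lattice reduction has been used to reach minimal sample sizes in other problems [16], [17].

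## II. Proposed Approach

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Fix $X\in\mathbb K^{n\times N}$ of rank $r\ge1$, with columns $x_i$. Its support $S$, the set of its nonzero rows, has size $k<n$. Frame $i$ is measured as
$$\begin{bmatrix}z_i\\ y_i\end{bmatrix}=\begin{bmatrix}\Phi\\ A_i\end{bmatrix}x_i. \tag{1}$$
The common matrix $\Phi$ has $r$ rows and the variable matrix $A_i$ has $m_i\ge0$ rows. With $M=\sum_i m_i$, the total number of measurements is $rN+M$.

All rows are drawn independently from a *diffuse* law, meaning that $\Pr(ax=0)=0$ for every nonzero $x\in\mathbb K^n$. Gaussian rows are diffuse, and so are Fourier rows $(e^{\mathrm i\omega j})_{j=1}^n$ with $\omega$ uniform on $[0,2\pi]$. Our decoder uses the *Cauchy rows*
$$a(t)=\Big(\frac1{t-1},\dots,\frac1{t-n}\Big),\qquad t\text{ uniform on }[0,n]. \tag{2}$$
These are diffuse because $a(t)x$ is a nonzero rational function of the node $t$.

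### A. Recovery of the row subspace

This step is that of [1, Theorem 2]. Put $Q=\Phi X$, with columns $q_i=z_i$.

**Lemma 1.** *Almost surely, $Q$ has rank $r$ and any $r$ columns of $\Phi$ are independent. In that case every $X'$ of rank at most $r$ with $\Phi X'=Q$ factors as $X'=P'Q$, where $\Phi P'=I$ and $P'$ has the same support as $X'$.*

*Proof.* On a fixed $r$-dimensional subspace, each successive row of $\Phi$ almost surely lowers the dimension of the kernel by one. Apply this to the range of $X$ and to the coordinate subspaces. The row space of $X'$ contains that of $Q$, so the two are equal and $X'=P'Q$. The remaining claims hold because $Q$ has a right inverse. ∎

In particular $X=PQ$ with $\Phi P=I$, and it remains to find $P$.

### B. Subspace aware recovery of $X$

For a set $F$ of frames, let $X_F$ be the corresponding submatrix. Write $r_F$ for its rank, $S_F$ for its support, and $k_F=|S_F|$. Define the surplus
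$$\Delta(F)=\sum_{i\notin F}m_i-(k-r)(r-r_F).$$
Our condition is
$$\Delta(F)\ \ge\ \min(1,\,k-k_F)\qquad\text{for all }F\subseteq\{1,\dots,N\}. \tag{3}$$
Thus no surplus may be negative, and the surplus must be positive whenever the frames in $F$ miss part of the support.

**Theorem 1.** *Let the rows follow any diffuse law. If (3) holds, then almost surely $X$ is the only matrix of rank at most $r$, with at most $k$ nonzero rows, that fits (1). If (3) fails, then almost surely there is another.*

**Theorem 2.** *Let the rows be Cauchy rows and assume (3). Given the nodes and the data, the algorithm of Section III almost surely returns $X$ in factored form. It uses $\operatorname{poly}(k,N,M,\log n)$ arithmetic operations and comparisons of real numbers, and need not be told $k$. If*
$$\Delta(F)\ge k-k_F\qquad\text{for all }F, \tag{4}$$
*then its lattice reduction step can be omitted.*

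For $r=N=1$, Theorem 2 recovers any fixed real or complex $k$-sparse vector from $k+1$ measurements in polynomial time. Prony's method uses $2k$.

Both proofs use a random form of Rado's transversal theorem [18].

**Lemma 2.** *Let $K_1,\dots,K_N$ be subspaces of a finite-dimensional space $W$. Put $K_F=\bigcap_{i\in F}K_i$, with $K_\emptyset=W$. For each $i$, draw $m_i$ random linear forms on $W$, each of which is almost surely nonzero at any fixed $w\notin K_i$. Suppose that all draws are independent and that*
$$\dim K_F\le\sum_{i\notin F}m_i\qquad\text{for all }F.$$
*Then almost surely the common kernel of the forms is zero.*

*Proof.* We use induction on $M$. If $M=0$, the inequality for $F=\emptyset$ gives $W=0$. Otherwise choose $i$ with $m_i>0$ and draw one of its forms. Intersect all the spaces with its kernel and lower $m_i$ by one. The inequalities almost surely persist:

- If $i\in F$, the right side is unchanged.
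- If $i\notin F$ and $K_F\not\subseteq K_i$, both sides almost surely drop by one.
- If $i\notin F$ and $K_F\subseteq K_i$, then $K_F=K_{F\cup\{i\}}$, so the inequality had slack at least $m_i\ge1$.

Now condition on this form and apply the induction hypothesis. ∎

*Proof of Theorem 1.* Condition on a matrix $\Phi$ as in Lemma 1. For a set $T$ of $k$ rows, let
$$W_T=\{D\in\mathbb K^{n\times r}:\ \operatorname{supp}D\subseteq T,\ \Phi D=0\}.$$
These are the linear maps from $\mathbb K^r$ into a space of dimension $k-r$. Those with $Dq_i=0$ for all $i\in F$ therefore form a space of dimension $(k-r)(r-r_F)$. If no surplus is negative, Lemma 2 with $K_i=\{D:Dq_i=0\}$ shows that almost surely, for every $T$,
$$D\in W_T,\quad A_iDq_i=0\ \text{ for all } i\quad\Longrightarrow\quad D=0. \tag{5}$$

*Sufficiency.* By Lemma 1 and (5), no competitor is supported in $S$. For $T\ne S$, consider
$$W=\{(P',c):\operatorname{supp}P'\subseteq T,\ c\in\mathbb K,\ \Phi P'=cI\},\qquad K_i=\{(P',c)\in W:P'q_i=cx_i\}.$$
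The elements of $K_F$ with $c=0$ form a space of dimension $(k-r)(r-r_F)$. An element with $c\neq0$ can exist only if $S_F\subseteq T$, which forces $k_F<k$. Hence
$$\dim K_F\le(k-r)(r-r_F)+\min(1,k-k_F).$$
By (3) and Lemma 2, almost surely no nonzero pair satisfies $A_i(P'q_i-cx_i)=0$ for all $i$. A competitor supported in $T$ would give such a pair with $c=1$. There are finitely many $T$, so $X$ is unique.

*Necessity.* Suppose first that $\Delta(F)<0$ for some $F$. Counting equations gives a nonzero $D\in W_S$ with $Dq_i=0$ for $i\in F$ and $A_iDq_i=0$ for $i\notin F$. Then $(P+D)Q$ is a competitor.

Otherwise (5) holds almost surely, and some $F$ has $\Delta(F)=0$ and $k_F<k$. Form $T$ from $S$ by exchanging a row $j\in S\setminus S_F$ for a row outside $S$. Consider the matrices $P'$ supported in $T$ with
$$\Phi P'=I,\qquad P'q_i=x_i\quad(i\in F).$$
One exists: use $P$ on the span of $\{q_i:i\in F\}$, and use a right inverse of $\Phi$ supported in $T$ on a complement. These matrices form an affine space of dimension $(k-r)(r-r_F)=\sum_{i\notin F}m_i$.

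On that space, the equations $A_iP'q_i=y_i$ for $i\notin F$ are a square system, which is nonsingular by (5). Its solution gives a matrix $P'Q$ that fits the data and has row $j$ equal to zero. ∎

### C. Effect of sampling pattern

It is enough to check (3) for sets $F$ that contain every frame in the span of $X_F$. Adding such a frame leaves $r_F$ and $k_F$ unchanged and cannot raise the surplus.

Consider periodic data, as in the experiments of [1], in which $r$ independent phases repeat. The spark hypothesis fails when $r>1$. Let $M_c$ be the number of variable measurements spent on phase $c$. For a union $F$ of phases,
$$\Delta(F)=\sum_{c\text{ outside }F}\big(M_c-(k-r)\big).$$
So recovery is unique exactly when every $M_c\ge k-r$ and the phases with $M_c>k-r$ together cover $S$. How the measurements are spread within a phase does not matter.

Next, suppose that the frames split into groups of $r$ independent columns, which is the weaker hypothesis discussed in [1]. Give all frames in a group the same number of variable rows, and let these numbers sum to $k-r+1$ over the groups. Each group has at least $r-r_F$ frames outside $F$, so $\Delta(F)\ge r-r_F$. Since $r_F=r$ implies $k_F=k$, condition (3) holds with $d+r$ measurements in total.

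### D. Measurements required

**Theorem 3.** *Let $r<k<n$ and $r<N$. Let $\mathcal X$ be the set of matrices in $\mathbb K^{n\times N}$ with rank $r$, spark $r+1$ and at most $k$ nonzero rows.*

*(a) Choose any $m_i\le k-r$ with sum $r(k-r)+1$. Each $X\in\mathcal X$ is almost surely recovered from the resulting $d+1$ measurements. With Cauchy rows, recovery takes polynomial time.*

*(b) Choose any $m_i\le k-r+1$ with sum $r(k-r)+k$. The same holds for the resulting $d+k$ measurements, without lattice reduction.*

*(c) No linear map $\mathcal A:\mathbb K^{n\times N}\to\mathbb K^d$, deterministic or random, has a measurable decoder that recovers each $X\in\mathcal X$ with probability one.*

In (a) and (b) one may take the $m_i$ as equal as possible.

*Proof.* Let $X$ have $k_0\le k$ nonzero rows. We check (3) and (4) with $k_0$ in place of $k$. If $|F|\ge r$, then $r_F=r$ and $k_F=k_0$, so both hold. If $|F|=f<r$, then $r_F=f\le k_F$, and
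$$\sum_{i\notin F}m_i\ \ge\ \begin{cases}(k-r)(r-f)+1&\text{in (a)},\\ (k-r)(r-f)+k-f&\text{in (b)}.\end{cases}$$
These bounds give (3) and (4) respectively. By Theorem 1, $X$ is the unique sparsest matrix of rank at most $r$ that fits the data. Theorem 2 computes it.

For (c), fix a set $S$ of $k$ rows. Given $\theta=(P,C)\in\mathbb K^{k\times r}\times\mathbb K^{r\times(N-r)}=\mathbb K^d$, let $X_S(\theta)$ be the matrix $P[\,I\ \ C\,]$ placed in the rows $S$. For almost every $\theta$, it lies in $\mathcal X$, has support exactly $S$, and determines $\theta$.

Suppose that a scheme exists, and fix a second set $S'\ne S$ of $k$ rows. By Fubini's theorem, some realization of the scheme is correct for almost every $\theta$ on both supports. The polynomial map $\phi(\theta)=\mathcal A(X_S(\theta))$ from $\mathbb K^d$ to $\mathbb K^d$ is then injective outside the null set $E$ of exceptional parameters. Since $\phi$ is locally Lipschitz, $\phi(E)$ is also null.

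The Jacobian determinant of $\phi$ is not identically zero. Otherwise the constant rank theorem would make $\phi$, on some open set, a projection with fibres of positive dimension, and such a map is injective on no set of full measure. So the image of $\phi$ has interior, and $\phi$ is dominant as a map from $\mathbb C^d$ to $\mathbb C^d$. Consequently all points outside some algebraic hypersurface have the same finite number $\nu\ge1$ of complex preimages.

We claim that almost every $y\in\mathbb K^d$ has a preimage in $\mathbb K^d$. For $\mathbb K=\mathbb C$ this has just been shown. For $\mathbb K=\mathbb R$, choose a point of the image outside both $\phi(E)$ and the hypersurface. It has exactly one real preimage, and its other preimages come in conjugate pairs. Thus $\nu$ is odd, and every real point outside the hypersurface has a real preimage.

As $\phi(E)$ is null, the decoder outputs a matrix with support $S$ for almost every $y$. The same argument applies to $S'$, a contradiction. ∎

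The counts compare as follows. The last column takes $r=20$, $N=200$ and $k=2000$.

| Scheme | Measurements | Example |
|---|---|---|
| MMV [6], [7] | $(2k-r+1)N$ | 796,200 |
| Biswas et al. [1], [2] | $d+kr$ | 83,600 |
| Two sampling matrices [10], with the MMV bound | $d+r(k-r+1)$ | 83,220 |
| Theorem 3(b) | $d+k$ | 45,600 |
| Theorem 3(a), optimal | $d+1$ | 43,601 |

Our guarantee is for each fixed $X$. The same is true of the overall count in [1], because its $\Phi$ has only $r$ rows. One set of matrices that serves all of $\mathcal X$ at once needs at least $kN$ measurements. Indeed, a frame with fewer than $k$ rows annihilates a nonzero $k$-sparse vector. That vector is the corresponding column of some $X\in\mathcal X$, and doubling the column leaves the data unchanged.

## III. Algorithm

Let $\xi_1,\dots,\xi_r$ be the nodes of $\Phi$. Number the variable measurements by $\ell=1,\dots,M$, and let measurement $\ell$ have frame $i(\ell)$, node $t_\ell$ and value $\eta_\ell$. Almost surely the nodes are distinct and none is an integer. With $p_j$ denoting row $j$ of $P$, define
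$$R(t)=a(t)P=\sum_{j\in S}\frac{p_j}{t-j},\qquad \lambda_0(t)=\prod_{j\in S}(t-j),\qquad g_0=\lambda_0R .$$
Then $R(\xi_s)=e_s^T$, the $s$th unit row, and $R(t_\ell)q_{i(\ell)}=\eta_\ell$. Hence $(g_0,\lambda_0)$ solves the linear system
$$g(\xi_s)=\lambda(\xi_s)\,e_s^T\quad(s\le r),\qquad g(t_\ell)\,q_{i(\ell)}=\lambda(t_\ell)\,\eta_\ell\quad(\ell\le M). \tag{6}$$
The unknowns are a row $g$ of $r$ polynomials of degree less than $k$, and a polynomial $\lambda$ of degree at most $k$. We identify $\lambda$ with its coefficient vector. The locator $\lambda_0$ is an integer vector with $\|\lambda_0\|_1\le B:=(n+1)^k$.

In Theorem 3(a), the system has $rk+1$ equations and $rk+k+1$ unknowns. The next lemma shows that it nevertheless determines $\lambda_0$.

**Lemma 3.** *Under (3), almost surely every solution of (6) in which $\lambda$ has rational coefficients is a scalar multiple of $(g_0,\lambda_0)$. Under (4), almost surely every solution is such a multiple.*

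*Proof.* Condition on the $\xi_s$ and put $\pi(t)=\prod_s(t-\xi_s)$. For a solution of (6), the function $g-\lambda R$ vanishes at each $\xi_s$ and is $O(t^{k-1})$ at infinity. So $w=(g-\lambda R)/\pi$ has the form
$$w(t)=u(t)+\sum_{j\in S}\frac{c_j\,p_j}{t-j}, \tag{7}$$
where $u$ is a row of polynomials of degree less than $k-r$, and $c_j=-\lambda(j)/\pi(j)$. Moreover $w(t_\ell)q_{i(\ell)}=0$ for all $\ell$.

For a subspace $C\subseteq\mathbb K^S$, let $W$ be the space of all functions (7) with $c\in C$. Let $K_i=\{w\in W:wq_i\equiv0\}$. Since $p_jq_i=X_{ji}$, uniqueness of partial fractions shows that $w\in K_F$ exactly when $uq_i\equiv0$ for all $i\in F$ and $c$ vanishes on $S_F$. Thus
$$\dim K_F\le(k-r)(r-r_F)+\min(\dim C,\ k-k_F).$$
A nonzero rational function has finitely many zeros, so the forms $w\mapsto w(t_\ell)q_{i(\ell)}$ are of the kind required in Lemma 2.

Under (4), apply that lemma with $C=\mathbb K^S$. Under (3), apply it once for each rational $\lambda$, with $C$ spanned by $(\lambda(j)/\pi(j))_{j\in S}$. These subspaces do not depend on the $t_\ell$, and there are countably many of them.

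In either case, almost surely every solution under consideration has $w=0$. Since $p_j\ne0$ for $j\in S$, the polynomial $\lambda$ vanishes on $S$. So $\lambda$ is a multiple of $\lambda_0$, and $g=\lambda R$ is the same multiple of $g_0$. ∎

To find the rational solution, we replace real equations by integer ones. The following argument is due to Frank and Tardos [15].

**Lemma 4.** *Given $h\in\mathbb R^{k+1}$ and $B$, one can compute in $\operatorname{poly}(k,\log B)$ operations at most $k+1$ integer vectors of polynomial bit length whose span contains $h$. Each of them is orthogonal to every integer vector $\lambda$ with $\langle h,\lambda\rangle=0$ and $\|\lambda\|_1\le B$.*

*Proof.* Put $\Gamma=2^{(k+1)^2}(4B)^{k+1}$. For rational $\alpha\in\mathbb Q^{k+1}$, the algorithm of [14, Proposition 1.39] finds in polynomial time an integer $1\le\gamma\le\Gamma$ and an integer vector $v$ with $\|\gamma\alpha-v\|_\infty\le1/(4B)$.

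If $h=0$, stop. Otherwise scale $h$ so that $\|h\|_\infty=1$, and find by bisection a dyadic $\alpha$ with $\|\alpha-h\|_\infty\le1/(4B\Gamma)$. The resulting $h'=\gamma h-v$ satisfies $\|h'\|_\infty\le1/(2B)$.

For $\lambda$ as in the statement, $\langle v,\lambda\rangle=-\langle h',\lambda\rangle$ is an integer of modulus at most $1/2$. So both $v$ and $h'$ are orthogonal to $\lambda$. Wherever $h$ equals $0$ or $\pm1$, the entry of $h'$ is an integer and hence zero. Thus $h'$ has fewer nonzero entries than $h$. Record $v$ and repeat with $h'$. ∎

For a given $k$, the decoder is as follows.

1. Set $Q=[z_1,\dots,z_N]$ and form (6).
2. Eliminate $g$ and separate real and imaginary parts. This gives real vectors $h_1,\dots,h_L$, with $L\le2(M+r^2)$, such that a real $\lambda$ extends to a solution exactly when it is orthogonal to all of them.
3. Apply Lemma 4 to each of these vectors. Find the monic polynomial of degree $k$ orthogonal to all the integer vectors obtained.
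4. Take its roots as $S$. Solve (6) for $g$ with this $\lambda$, and set $p_j=g(j)/\lambda'(j)$.

*Proof of Theorem 2.* By Lemma 4, $\lambda_0$ is orthogonal to all the integer vectors in step 3. Conversely, a rational vector orthogonal to them is orthogonal to $h_1,\dots,h_L$, so it is a multiple of $\lambda_0$ by Lemma 3. The kernel of an integer matrix has a rational basis, so step 3 has the unique answer $\lambda_0$. Under (4), the equations of step 2 already determine $\lambda_0$.

The roots of $\lambda_0$ are integers in $[1,n]$, and Sturm sequences with bisection find them in $\operatorname{poly}(k,\log n)$ operations. By Lemma 3, the solution in step 4 is $g_0$. The values $g_0(j)/\lambda_0'(j)$ are the residues $p_j$ of $R$. All other work is linear algebra of polynomial size.

If $k$ is unknown, try $r,r+1,\dots$ in turn. Reject a run if a step has no unique answer, if the roots are not distinct integers in $[1,n]$, or if the output does not fit the data. By Theorem 1, every run below the true $k$ is rejected. ∎

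## IV. Numerical Precision

Theorem 2 assumes exact data, as do the guarantees in [1]. We now show that the count $d+1$ survives rounding.

**Theorem 4.** *Use Cauchy rows in Theorem 3(a), and let $0<\sigma,\delta\le1/2$. Let $X\in\mathcal X$ have entries of modulus at most $1$ and exactly $k$ nonzero rows, each of norm at least $\sigma$. Suppose that any $r$ columns have smallest singular value at least $\sigma$.*

*There is $b=\operatorname{poly}\big(k,\log\frac{nN}{\sigma\delta}\big)$ such that the following holds with probability at least $1-\delta$. Given $k,\sigma,\delta$ and any approximations of the nodes and data with error at most $\varepsilon\le2^{-b}$, one can find $S$ exactly and each entry of $X$ to within $2^b\varepsilon$. This takes $\operatorname{poly}(N,b,\log(1/\varepsilon))$ bit operations.*

*Proof.* Call a quantity *moderate* if its modulus is at most $2^{p}$, where $p$ is a fixed polynomial in $k$ and $\log\frac{nN}{\sigma\delta}$.

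We use an elementary bound of Remez type. Let $H$ be a complex polynomial in $v$ variables, of degree at most $D$ in each. If $z^*\in[0,n]^v$, $z$ is uniform on $[0,n]^v$, and $0<\tau\le1$, then
$$\Pr\big(|H(z)|<(\tau/2)^{vD}|H(z^*)|\big)\le2vD\tau. \tag{8}$$
For $v=1$, except with probability $2D\tau$, every root $\alpha$ satisfies $|z-\alpha|\ge\tau n$. Then $|z^*-\alpha|\le|z-\alpha|+n\le(2/\tau)|z-\alpha|$, which gives (8). For larger $v$, replace the coordinates of $z^*$ by those of $z$ one at a time.

Write (6) as $Gg=Y\lambda$, where $G$ has size $(rk+1)\times rk$. Let $G_\ell$ be $G$ without the row of variable measurement $\ell$. The linear form
$$h(\lambda)=\det[\,G\ \ Y\lambda\,]$$
vanishes at $\lambda_0$. Except with probability $\delta/3$, all nodes are at distance at least $\delta/(6(M+r))$ from the integers. The entries of $Q$, $G$ and $Y$ are then moderate. Let the columns of $U$ be an orthonormal basis of the range of $X$.

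*Step 1: every $1/\det G_\ell$ is moderate.* The columns of $G_\ell$ form $r$ blocks of size $k$, one for each component of $g$. Each common equation involves one block, and each block meets $r$ of them. So every nonzero term of the determinant takes exactly $k-r$ entries of block $s$ from variable rows. These entries have the form $(a(\xi_s)x_i)\,t^e$ with $e<k$. It follows that
$$H=\det G_\ell\cdot\prod_{s=1}^r\lambda_0(\xi_s)^{k-r}$$
is a polynomial in the nodes, of degree at most $k^2$ in each.

We evaluate $H$ on a clustered pattern like that of [1]. List the remaining $r(k-r)$ variable measurements frame by frame, and assign them nodes $\theta_1,\dots,\theta_{k-r}$ cyclically. Since $m_i\le k-r$, node $\theta_c$ is used by a set $I_c$ of $r$ distinct frames. Now $G_\ell$ evaluates $g$ at $k$ points and multiplies $g(\theta_c)$ by $\Phi X_{I_c}$. With $V$ the Vandermonde determinant of these points,
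$$|\det G_\ell|=|V|^r\prod_c|\det\Phi X_{I_c}|\ \ge\ |V|^r\big(\sigma^r|\det\Phi U|\big)^{k-r}.$$

By the Cauchy–Binet formula, some $r$ rows $J=\{j_1,\dots,j_r\}\subset S$ satisfy $|\det U_J|\ge2^{-k}$. Let the $\theta_c$ run through $S\setminus J$, and let $\xi_s\to j_s$. Then $\lambda_0(\xi_s)a(\xi_s)U$ tends to $\lambda_0'(j_s)$ times row $j_s$ of $U$. Both $\lambda_0'(j_s)$ and the limit of $V$ are nonzero integers. At the limit point $z^*$ we therefore have
$$|H(z^*)|\ge(\sigma^r2^{-k})^{k-r}.$$
Apply (8), take a union bound over $\ell$, and use $|\lambda_0|\le n^k$ on $[0,n]$. This proves the claim except with probability $\delta/3$.

*Step 2: other short integer vectors are far from solving (6).* Put $B_1=2^{k+1}B$. Let $\lambda$ be an integer vector with $\|\lambda\|_2\le B_1$ that is not a multiple of $\lambda_0$. Then $|\lambda(j)|\ge1$ for some $j\in S$.

Row $j$ of $U$ has norm at least $\sigma/\|X\|_F\ge\sigma/\sqrt{kN}$. More than $r$ frames have $m_i>0$, and on any $r$ of them row $j$ of $X$ has norm at least $\sigma^2/\sqrt{kN}$. So we can choose $\ell$, independently of the nodes, with
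$$|X_{j,i(\ell)}|\ge\sigma^2/\sqrt{rkN}.$$

Fix all nodes except $t_\ell$, and expand $h(\lambda)$ along the row of measurement $\ell$. This shows that $\lambda_0(t_\ell)h(\lambda)$ is a polynomial in $t_\ell$ of degree less than $2k$. Its value at $t_\ell=j$ is
$$\pm\lambda(j)\,\lambda_0'(j)\,X_{j,i(\ell)}\det G_\ell .$$
Apply (8) in the variable $t_\ell$, and take a union bound over $\lambda$. There are at most $(2B_1+1)^{k+1}$ choices, a moderate number. Outside a further event of probability $\delta/3$, all these $\lambda$ satisfy $|h(\lambda)|\ge\mu$, where $\mu$ depends only on the stated parameters and $1/\mu$ is moderate.

*Step 3: decoding.* The coefficients of $h$ are determinants of order $rk+1$ with moderate entries. The rounded input thus gives a form $\tilde h$ with $|\tilde h(\lambda)-h(\lambda)|\le C\varepsilon\|\lambda\|_2$, where $C$ is moderate. Put $\kappa=\lceil3B_1/\mu\rceil$, and take $b$ large enough that $\kappa C\varepsilon\le1$.

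Consider the rational lattice of vectors
$$\big(\lambda,\ \kappa\operatorname{Re}\tilde h(\lambda),\ \kappa\operatorname{Im}\tilde h(\lambda)\big),\qquad\lambda\in\mathbb Z^{k+1}.$$
The vector given by $\lambda_0$ has length at most $\sqrt2B$. In polynomial time, lattice reduction finds a nonzero vector at most $2^{k/2}$ times as long as the shortest [14, Propositions 1.11 and 1.26]. Its length is at most $B_1$. Its $\lambda$ therefore satisfies $\|\lambda\|_2\le B_1$ and $\kappa|h(\lambda)|\le2B_1$, so $|h(\lambda)|<\mu$. By Step 2 it is a multiple of $\lambda_0$, which gives $S$ exactly.

Finally, solve for $g_0$ using the square subsystem with matrix $G_1$. By Step 1 and Cramer's rule, the entries of $G_1^{-1}$ are moderate. For $b$ large enough, the errors in $g_0$, in $p_j=g_0(j)/\lambda_0'(j)$ and in $PQ$ are therefore at most $2^b\varepsilon$. ∎

## V. Conclusion

Under the spark hypothesis of [1], exactly $r(k+N-r)+1$ linear measurements are needed to recover each low rank and jointly sparse matrix with probability one. Common and variable measurements of single frames attain this number in polynomial time, so dense measurements save nothing. Without the spark hypothesis, condition (3) decides both uniqueness and efficient recovery.

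The uniqueness result covers Fourier sampling at random frequencies, while the efficient decoder requires Cauchy rows. The noise tolerance in Theorem 4 is exponentially small, and we make no claim about the noise levels met in MRI.

## References

[1] S. Biswas, S. Poddar, S. Dasgupta, R. Mudumbai, and M. Jacob, "Subspace based low rank & joint sparse matrix recovery," arXiv:1412.2700, 2014.

[2] S. Biswas, S. Poddar, S. Dasgupta, R. Mudumbai, and M. Jacob, "Two step recovery of jointly sparse and low-rank matrices: theoretical guarantees," arXiv:1412.2669, 2014.

[3] M. Golbabaee and P. Vandergheynst, "Compressed sensing of simultaneous low-rank and joint-sparse matrices," arXiv:1211.5058, 2012.

[4] S. Bahmani and J. Romberg, "Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements," *Information and Inference*, vol. 5, 2016.

[5] P. Breiding, F. Gesmundo, M. Michałek, and N. Vannieuwenhoven, "Algebraic compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 65, 2023.

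[6] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[7] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[8] S. Nayer and N. Vaswani, "Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[9] S. Biswas, S. Dasgupta, R. Mudumbai, and M. Jacob, "Subspace aware recovery of low rank and jointly sparse signals," *IEEE Trans. Comput. Imaging*, vol. 3, 2017.

[10] S. Biswas et al., "Recovery of low rank and jointly sparse matrices with two sampling matrices," *IEEE Signal Process. Lett.*, vol. 22, 2015.

[11] D. Bleichenbacher, A. Kiayias, and M. Yung, "Decoding of interleaved Reed Solomon codes over noisy data," in *ICALP*, 2003.

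[12] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[13] E. Guerrini, R. Lebreton, and I. Zappatore, "On the uniqueness of simultaneous rational function reconstruction," arXiv:2002.08748, 2020.

[14] A. K. Lenstra, H. W. Lenstra, and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[15] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[16] A. Andoni, D. Hsu, K. Shi, and X. Sun, "Correspondence retrieval," in *COLT*, 2017.

[17] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," in *NeurIPS*, 2018.

[18] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, 1942.
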